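# Continual Learning with a Fixed Buffer: A Two-Thirds Law for Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner acquires one no-forgetting constraint per task, while its memory stays fixed. For unrelated tasks, these two demands are known to be incompatible. We determine how far they can be reconciled when the tasks overlap, meaning that their distributions lie below a common, unknown measure of mass $C$. Suppose that some model has error at most $\tau$ on each task. We construct a learner whose memory does not depend on the number of tasks and whose error on every task, at every later time, is $O((C\tau^2)^{1/3})$. The model class can be any finite class, and the task order can be adversarial. This rate is optimal: going below a constant multiple of it requires memory linear in the number of tasks, whatever the learner stores and however it predicts. A learner confined to the original parametrization faces a worse threshold, which we compute exactly as $\frac12\big(\tau+\sqrt{\tau^2+4(C-1)\tau}\big)$. Averaging models does not improve its order.

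## 1 A Fixed Buffer Faces a Growing Number of Constraints

A deployed model may meet new tasks for as long as it runs, but the memory it carries between them is fixed in advance. Elenter, NaderiAlizadeh, Javidi and Ribeiro (2023) express the requirement not to forget as a constrained learning problem. With a common forgetting tolerance $\tau$, it reads

$$
P_t=\min_{h\in\mathcal H}\ L_t(h)\qquad\text{s.t.}\quad L_k(h)\le\tau,\quad k=1,\dots,t-1. \tag{$P_t$}
$$

Here $\mathcal H$ is the model class and $L_k$ is the risk under the distribution $D_k$ of task $k$. They use the dual variables of this problem to divide a replay buffer among the tasks, and they identify memory and expressiveness as the two limits of the approach.

Their guarantee is governed by the smallest share of the buffer, so it needs a buffer that grows with the number of tasks $T$. Without a relation between the tasks, such growth is unavoidable even when $\tau=0$ (Chen, Papadimitriou and Peng, 2022). For related tasks, three questions remain. (i) Can a fixed memory protect each task in an unbounded sequence? (ii) By how much must the tolerance be relaxed? (iii) Can a more expressive predictor compensate for limited memory?

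We answer these questions for overlapping tasks. A fixed buffer can keep every task below error $O((C\tau^2)^{1/3})$ forever, with no convexity assumption (**Contribution 1**). No learner with sublinear memory improves on this by more than a constant factor (**Contribution 2**). Within the original parametrization there is an exact threshold of order $\sqrt{C\tau}$, and this order persists for mixtures and bounded ensembles (**Contribution 3**). For $C\ge2$ and $C\tau\le1$, the results are as follows.

| Memory | Predictor | Threshold for the worst-task error |
|---|---|---|
| Linear in $T$ | Single model or unrestricted | $\tau$ |
| Sublinear in $T$ | Unrestricted | $\Theta\big((C\tau^2)^{1/3}\big)$ |
| Sublinear in $T$ | Mixture, or function of $O(1)$ models | $\Theta(\sqrt{C\tau})$ |
| Sublinear in $T$ | Single model | $\frac12\big(\tau+\sqrt{\tau^2+4(C-1)\tau}\big)$ |

Section 2 states the assumptions. Section 3 presents the algorithm and the main theorem, and Section 4 treats restricted predictors. Related work and all proofs are in the Appendix.

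## 2 Continual Learning with Overlapping Tasks

Examples $z=(x,y)$ lie in a finite set $\mathcal X\times\mathcal Y$ and take $b$ bits to store. The class $\mathcal H$ contains at most $2^p$ models, with $p\ge1$. For instance, it can be any network whose weights occupy $p$ bits. Unless stated otherwise, $L_k(g)=D_k\{g(x)\ne y\}$. The task sequence is arbitrary, fixed in advance, and possibly infinite.

The first assumption says that a learner with perfect memory could meet all the constraints.

**Assumption 1.** Some $h^\star\in\mathcal H$ satisfies $L_k(h^\star)\le\tau$ for all $k$.

The second measures task similarity.

**Assumption 2.** There is a measure $\mu$ on $\mathcal X\times\mathcal Y$, of total mass at most $C$ (where $C\ge1$), such that
$$\sum_z\big(D_k(z)-\mu(z)\big)_+\le\eta\qquad\text{for all }k.$$

The table above has $\eta=0$. In that case the best constant is $C=\sum_z\sup_kD_k(z)$, which equals $1$ for identical tasks and $T$ for disjoint ones. The assumption holds whenever each task is a subpopulation making up at least a $1/C$ fraction of some common population. The slack $\eta$ allows unbounded density ratios. The learner knows $\mathcal H,\tau,C,\eta$, but not $\mu$ or $h^\star$.

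A *learner with $S$ bits* carries an $S$-bit state from each task to the next. It *enforces level $e$* on $T$ tasks if, for every sequence satisfying both assumptions, its final predictor $g_T$ satisfies $\max_{k\le T}L_k(g_T)\le e$ with probability at least $2/3$.

In our lower bounds, the new state and the predictor may be any functions of the old state, the index $t$, the exact distribution $D_t$ and a free random string. Our algorithms use only samples from the current task, and their predictors are part of their state.

## 3 Continual Learning by Supermajority

Fix a target $0<\gamma\le1/64$ with $\gamma\ge\eta$ and $\gamma^3\ge C\tau^2$. Set

$$
N=\frac C\gamma,\qquad \rho=\frac1{\sqrt N},\qquad K=\lceil3N\rceil,\qquad m=\Big\lceil\frac4\rho\ln\frac{4KN}{\gamma}\Big\rceil,\qquad \delta=\frac{\gamma}{2N}.
$$

Then $N\ge64$ and $\tau\le\rho\gamma$. Increasing $\tau$ preserves Assumption 1, so the algorithm and its analysis take $\tau=\rho\gamma$.

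A *committee* is a tuple $c\in\mathcal H^m$. It modifies a predictor $g$ only where its members are nearly unanimous:

$$
(c\triangleright g)(x)=\begin{cases}y&\text{if at least }(1-\rho)m\text{ members predict }y\text{ at }x,\\ g(x)&\text{if there is no such label.}\end{cases}
$$

Let $\mathcal G$ contain all predictors obtained from a model in $\mathcal H$ by applying at most $K$ committees. Let $\mathcal A$ contain all sets
$$\{x:f_1(x)=f_2(x)\ne f_3(x)\},\qquad f_1,f_2,f_3\in\mathcal G.$$

The learner first reduces task $t$ to a *summary* $\hat D_t$, the uniform distribution on a list of $n=O(pKm/\delta^2)$ examples. We write $\hat L_t$ for the corresponding risk. The summary is *valid* if $\hat D_t$ and $D_t$ differ by at most $\delta$ on every event $\{y\ne f(x)\}$ and $\{x\in A,\ y=f(x)\}$, for $f\in\mathcal G$ and $A\in\mathcal A$. Appendix A.2 obtains valid summaries from samples.

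The buffer is a measure $w$ that gives weight $1/n$ to each stored example. For $A\subseteq\mathcal X$, we abbreviate $w(A\times\mathcal Y)$ to $w(A)$, and likewise for other measures.

> **Algorithm 1: Supermajority Continual Learning**
>
> Start with any $g_0\in\mathcal H$ and $w_0=0$. For $t=1,2,\dots$:
>
> 1. **Summarize.** Compute $\hat D_t$ and $V_t=\{h\in\mathcal H:\hat L_t(h)\le2\tau\}$.
> 2. **Update.** If $\hat L_t(g_{t-1})>6\gamma$ and fewer than $K$ committees have been used, draw $c$ according to Lemma 1 for $(V_t,g_{t-1},w_{t-1})$ and set $g_t=c\triangleright g_{t-1}$. Otherwise set $g_t=g_{t-1}$.
> 3. **Select.** Let $\hat D_t^+$ be the unnormalized restriction of $\hat D_t$ to $\{y=g_t(x)\}$.
> 4. **Allocate.** If $\hat D_t^+(A)>w_{t-1}(A)+3\gamma$ for some $A\in\mathcal A$, *store* the task by setting $w_t=w_{t-1}+\hat D_t^+$. Otherwise set $w_t=w_{t-1}$.
>
> Halt if $V_t$ is empty or at least $N$ tasks have been stored. Neither happens when the summaries are valid.

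### 3.1 Dual Variables Decide What to Overwrite

The learner does not know which member of $V_t$ is $h^\star$. It therefore imposes one constraint for each candidate $h$: almost every prediction that it changes on the buffer should be changed to agree with $h$.

**Lemma 1.** Let $V\subseteq\mathcal H$ be nonempty, let $g$ be a predictor, and let $w$ have mass at most $N$. Write $Q_c=\{x:(c\triangleright g)(x)\ne g(x)\}$. There is a distribution over $c\in V^m$ such that
$$
\mathbb E\,w\big(Q_c\cap\{c\triangleright g\ne h\}\big)\le2\rho\,\mathbb E\,w(Q_c)+\frac\gamma K\qquad\text{for all }h\in V. \tag{1}
$$
Moreover, if $V=V_t$, then $\hat L_t(c\triangleright g)\le2\gamma$ for every $c\in V^m$.

System (1) is a linear program in the distribution of $c$. Its normalized dual variables form a distribution over candidate models. The proof shows that sampling the committee from any such dual distribution satisfies the corresponding weighted constraint.

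### 3.2 Adaptive Buffer Allocation

A task receives memory only if it puts substantial mass on a region that the buffer underweights. Whether or not task $k$ is stored, Step 4 ensures
$$
\hat D_k^+(A)\le w_k(A)+3\gamma\qquad\text{for all }A\in\mathcal A. \tag{2}
$$
The class $\mathcal A$ accounts for every predictor that the algorithm could use later. Thus (2) remains useful after the task has been discarded. Overlap limits how often storage is needed.

**Lemma 2.** Under Assumption 2, if all summaries are valid, fewer than $N$ tasks are ever stored.

### 3.3 Forgetting Follows a Two-Thirds Law

> **Theorem 1.** Let $\gamma^\star=\max\{\eta,(C\tau^2)^{1/3}\}$.
>
> **(a)** Let $\gamma>0$ satisfy $\gamma^\star\le\gamma\le1/64$. Algorithm 1 keeps $O(p(C/\gamma)^7)$ examples and $O((C/\gamma)^2)$ models. Under Assumptions 1 and 2, with probability at least $3/4$,
> $$L_k(g_t)\le60\gamma\qquad\text{simultaneously for all }1\le k\le t<\infty.$$
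>
> **(b)** Suppose that $C\ge2$, $\gamma^\star\le1$ and $0<\tau\le e<\gamma^\star/16$. For every $T\ge2$, there is a binary classification problem with $p,b=O(\log(T/\tau))$ on which every learner enforcing level $e$ needs at least $(T-1)/3$ bits.

For fixed $\tau,C,\eta$, Algorithm 1 uses $O(\log^2T)$ bits on the problems in part (b). A constant-factor change in the required level therefore moves the memory from polylogarithmic to linear.

The exponent can be understood as follows. The model $h^\star$ may be wrong on buffer weight of order $N\tau$. Ordinary retraining can move that much error onto a single discarded task, and balancing $N\tau$ against $\gamma=C/N$ gives $\sqrt{C\tau}$.

A supermajority update instead accepts error of order $\tau/\rho$ on the current task. In exchange, each unit of damage to the buffer comes with about $1/\rho$ units of repair. Step 3 stores only examples that the predictor fits, so there are only $O(N\tau)$ units to repair over the whole run. The total damage is then $O(\rho N\tau)$. Balancing $\tau/\rho$, $\rho N\tau$ and $C/N$ gives $(C\tau^2)^{1/3}$.

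The slack $\eta$ extends part (a) to weaker notions of similarity. For example, suppose that $\sum_zD_k(z)^2/\nu(z)\le B$ for all $k$ and some distribution $\nu$. Since $(u-C)_+\le u^2/(4C)$, Assumption 2 holds with $\mu=C\nu$ and $\eta=B/(4C)$. Choosing $\gamma=(B\tau^2)^{1/4}$ and $C=B/\gamma$ gives error $O((B\tau^2)^{1/4})$.

## 4 The Price of a Fixed Parametrization

### 4.1 An Exact Threshold

Algorithm 1 predicts with a function outside $\mathcal H$. If the learner must return a member of $\mathcal H$, the threshold can be located exactly. Define

$$
\varphi(e)=\frac{e^2}{C-1+e},\qquad J=\frac{\tau+\sqrt{\tau^2+4(C-1)\tau}}2,
$$

so that $\varphi(J)=\tau$.

> **Theorem 2.** Let $\eta=0$ and $C>1$.
>
> **(a)** Consider any loss with values in $[0,1]$. Let $J<e\le1$ and $\kappa=\varphi(e)-\tau$. There is a learner that keeps $O(p/\kappa^4)$ examples and returns models $h_t\in\mathcal H$ with the following property. Under Assumptions 1 and 2, with probability at least $3/4$,
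> $$L_t(h_t)\le P_t+\kappa/4\quad\text{and}\quad L_k(h_t)\le e\qquad\text{for all }k\le t.$$
>
> **(b)** Let $\tau\le e<\min\{J,1\}$. For every $T\ge6$, there is a binary classification problem with $p,b=O_{\tau,C,e}(\log T)$ on which enforcing level $e$ with a model in $\mathcal H$ requires at least $\lfloor T/3\rfloor/13$ bits.

The learner in part (a) solves $(P_t)$ using only the stored constraints. It discards a task when that task's constraint, at level $e$, already holds on the entire remaining feasible set. Such a constraint is redundant for every future objective. By part (b), no other rule for partitioning or filling a sublinear buffer has a better threshold.

### 4.2 Averaging Does Not Remove the Square Root

Lagrangian duality naturally enlarges $\mathcal H$ to its convex hull. This enlargement does not suffice for the rate in Theorem 1.

**Proposition 1.** Let $C\ge2$, let $E\ge1$ be an integer, and suppose that
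$$0<\tau\le e<\tfrac1{14}\min\big\{1,\sqrt{C\tau/E}\big\}.$$
For every $T\ge2$, there is a binary classification problem with $p,b=O(E\log(TE/\tau))$ on which the following holds. Any learner that enforces level $e$, and whose predictor is a function of the predictions of $E$ models in $\mathcal H$, needs at least $(T-1)/3$ bits. The statement for $E=1$ also holds for predictors that are random mixtures of arbitrarily many models.

Reaching the order $(C\tau^2)^{1/3}$ therefore requires $\Omega((C/\tau)^{1/3})$ models, combined nonlinearly. The polynomial growth of the predictor in Algorithm 1 cannot be avoided.

## 5 Conclusion

For overlapping tasks, a fixed memory can enforce arbitrarily many no-forgetting constraints at a relaxed tolerance. The optimal level scales as $\tau^{2/3}$ for unrestricted predictors and as $\tau^{1/2}$ within a fixed parametrization. Added expressiveness thus provably compensates for limited memory, although only in part.

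These results concern information rather than computation. Algorithm 1 uses exhaustive search, and we have not optimized its constants or its buffer size. Open questions include an efficient implementation, the sharp constant in Theorem 1, and the exact threshold for ensembles of intermediate size.

## A Appendix

### A.1 Related Work

The closest work is that of Chen et al. (2022). They show that realizable continual learning to error $e$ can require $\Omega(Tdb/e)$ bits at VC dimension $O(d)$, even with unrestricted predictors. They avoid this cost by revisiting tasks, whereas we make one pass, allow noise and assume overlap. Our lower bounds borrow their device of a late task that makes one earlier task critical. Knoblauch et al. (2020) relate optimal continual learning to perfect memory, and Xu (2027) separates individual from average protection of regression tasks.

Among positive results, Peng et al. (2026) bound the average error of replay for dependent tasks. Nair et al. (2026) obtain memory independent of $T$ from quadratic structure in the losses. To our knowledge, the thresholds for protecting each task individually in Theorems 1 and 2 are new.

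For $\eta=0$, Assumption 2 is the smoothness condition of online learning (Haghtalab et al., 2021) with an unknown base measure (Block et al., 2024). It is called coverability by Xie et al. (2023). Lemmas 2 and 3 adapt the potential and decoupling arguments of that literature, which already suggest the order $\sqrt{C\tau}$. Lemma 3 is also a sequential relative of the bound of Johnson (1962).

Keeping data only when the buffer fails to dominate it is the principle of online row and sensitivity sampling (Cohen et al., 2016; Kong et al., 2021). Tosh and Hsu (2022) and Globus-Harris et al. (2022) patch predictors with decision lists. Freund et al. (2004) study votes that abstain without a large margin. The new ingredients in Theorem 1(a) are constraint (1) and the argument that charges damage to repair.

### A.2 Obtaining Summaries

Let $M$ be the number of events on which a summary must be accurate. Since $|\mathcal G|\le(K+1)2^{p(Km+1)}$, we have $M\le2|\mathcal G|^4$ and $\ln M=O(pKm)$.

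Put $n=\lceil2\ln(4M)/\delta^2\rceil$. By Hoeffding's inequality and a union bound, $n$ independent draws from any distribution approximate it within $\delta/2$ on all $M$ events with probability at least $1/2$. Such a list therefore always exists.

At task $t$, draw $O((\ln M+\ln t)/\delta^2)$ examples, so that their empirical distribution is accurate within $\delta/2$ with probability at least $1-1/(40t^2)$. Replace them, by exhaustive search, with a list of $n$ examples that approximates this empirical distribution within $\delta/2$.

With probability at least $19/20$, all the resulting summaries are valid. They are independent of the coins used to draw committees. The same construction works for any $M$ functions with values in $[0,1]$.

### A.3 Proof of Lemma 1

Consider the finite zero-sum game with payoff
$$
F(c,h)=w\big(Q_c\cap\{c\triangleright g\ne h\}\big)-2\rho\,w(Q_c),\qquad c\in V^m,\ h\in V.
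$$
By the minimax theorem, it suffices to find, for each distribution $\pi$ on $V$, a distribution of $c$ with $\mathbb E_c\mathbb E_{h\sim\pi}F(c,h)\le\gamma/K$. Draw the members of $c$ independently from $\pi$.

Fix $x$, and call a label $y$ *weak* if $\pi\{h:h(x)=y\}<1-2\rho$. Given $c$, the contribution of $x$ to $\mathbb E_hF(c,h)$, per unit of weight, is
$$
\mathbf 1\{x\in Q_c\}\Big(\pi\{h:h(x)\ne(c\triangleright g)(x)\}-2\rho\Big).
$$
This is at most $1$. It is positive only if a weak label receives at least $(1-\rho)m$ votes.

Place each weak label in its own group. While at least four groups remain, merge the two with the smallest probabilities, whose total is at most $1/2$. Since $\rho\le1/8$, this leaves at most three groups, each of probability at most $1-2\rho$.

The number of votes outside a given group is binomial with mean at least $2\rho m$. By the Chernoff bound, it is at most $\rho m$ with probability at most $\exp(-\rho m/4)$. Hence
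$$\mathbb E_c\mathbb E_hF(c,h)\le3N\exp(-\rho m/4)\le\gamma/K.$$

For the last claim, if $(c\triangleright g)(x)\ne y$, then more than $\rho m$ members misclassify $(x,y)$. Each member has empirical risk at most $2\tau$. Markov's inequality gives $\hat L_t(c\triangleright g)\le2\tau/\rho=2\gamma$. ∎

### A.4 Proof of Lemma 2

Let $\bar\mu$ be the $\mathcal X$-marginal of $\mu$. For each task $j$, define a measure on $\mathcal X$ by
$$\nu_j(x)=\min\{D_j(x,g_j(x)),\ \bar\mu(x)\}.$$
Validity and Assumption 2 give
$$
\hat D_j^+(A)-\delta-\eta\le\nu_j(A)\le\hat D_j^+(A)+\delta\qquad\text{for all }A\in\mathcal A.
$$

We argue by induction. Suppose that $i<N$ tasks have been stored, and let $\nu$ be the sum of their measures $\nu_j$. If task $t$ is stored next because of the set $A$, then
$$
\nu_t(A)-\nu(A)>3\gamma-\eta-(i+1)\delta\ge\gamma,
$$
because $\eta\le\gamma$ and $(i+1)\delta\le2N\delta=\gamma$.

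Since $\nu_t\le\bar\mu$, we have pointwise
$$\min\{\nu+\nu_t,\bar\mu\}-\min\{\nu,\bar\mu\}\ge(\nu_t-\nu)_+.$$
Each of the first $i+1$ stored tasks thus increases the mass of $\min\{\nu,\bar\mu\}$ by more than $\gamma$. That mass never exceeds $C$, so $i+1<C/\gamma=N$. ∎

### A.5 Proof of Theorem 1(a)

Condition on a sequence of valid summaries. Since $\delta\le\tau$, we have $h^\star\in V_t$ for all $t$. By Lemma 2, the algorithm never halts and the buffer always has mass less than $N$.

Let $Q_t=\{x:g_t(x)\ne g_{t-1}(x)\}$. Define the *change* and the *damage* at time $t$ by
$$
X_t=w_{t-1}(Q_t),\qquad Y_t=w_{t-1}\big(Q_t\cap\{g_t\ne h^\star\}\big).
$$
Write $X=\sum_tX_t$ and $Y=\sum_tY_t$. Both sums are bounded, because at most $K$ committees are used.

**Step 1: Damage is a small fraction of change.** The decision to use a committee is made before the committee is drawn. Apply (1) with $h=h^\star$, conditionally on the past, and sum over time. This gives
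$$
\mathbb EY\le2\rho\,\mathbb EX+\gamma. \tag{3}
$$

**Step 2: Change is limited by the stored noise.** Consider the potential $\Psi_t=w_t\{x:g_t(x)\ne h^\star(x)\}$.

Replacing $g_{t-1}$ by $g_t$ removes disagreements with $h^\star$ of weight $X_t-Y_t$ and creates disagreements of weight at most $Y_t$. Newly stored examples satisfy $y=g_t(x)$, so those on which $g_t\ne h^\star$ are errors of $h^\star$. Their weight is at most $\hat L_t(h^\star)\le2\tau$. Therefore
$$
\Psi_t\le\Psi_{t-1}-X_t+2Y_t+2\tau\,\mathbf 1\{t\text{ is stored}\}.
$$
Summing, and using $\Psi_0=0$, $\Psi_t\ge0$ and Lemma 2, we obtain
$$
X\le2Y+2\tau N=2Y+2\gamma\sqrt N. \tag{4}
$$
Substituting (4) into (3) gives $\mathbb EY\le4\rho\,\mathbb EY+5\gamma$. As $\rho\le1/8$, it follows that $\mathbb EY\le10\gamma$. With probability at least $4/5$, we therefore have $Y\le50\gamma$. Assume this from now on.

**Step 3: The committee budget is never exhausted.** Suppose that a committee is used at time $t$. By Lemma 1, the empirical risk falls from more than $6\gamma$ to at most $2\gamma$. Hence $\hat D_t^+(Q_t)>4\gamma$. Since $Q_t\in\mathcal A$, either task $t$ is stored or $X_t>\gamma$.

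By Lemma 2 and (4), the number of committees is less than
$$N+X/\gamma\le N+100+2\sqrt N\le3N\le K,$$
where we used $N\ge64$. The budget thus never blocks an update, and $\hat L_k(g_k)\le6\gamma$ for all $k$.

**Step 4: Every task remains protected.** Fix $k\le t$, and let
$$A=\{x:g_k(x)=h^\star(x)\ne g_t(x)\}\in\mathcal A.$$
For each $x\in A$, there is an $s\in(k,t]$ with $g_{s-1}(x)=h^\star(x)\ne g_s(x)$. That point is counted in $Y_s$. Since $w_k\le w_{s-1}$, we get $w_k(A)\le Y$.

An example misclassified by $g_t$ is misclassified by $g_k$, is misclassified by $h^\star$, or is correctly classified by $g_k$ and has $x\in A$. Validity and (2) now give
$$
\begin{aligned}
L_k(g_t)&\le\delta+\hat L_k(g_k)+\hat L_k(h^\star)+\hat D_k^+(A)\\
&\le\delta+6\gamma+2\tau+(50\gamma+3\gamma)\le60\gamma .
\end{aligned}
$$
The overall success probability is at least $(19/20)(4/5)>3/4$.

**Memory.** We have $m=O(\sqrt N\log N)$ and $1/\gamma\le N$. The predictor consists of at most $Km+1=O(N^2)$ models. The buffer contains $O(Nn)=O(pN^{6.5}\log N)=O(pN^7)$ examples. ∎

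### A.6 Proof of Theorem 2(a)

Write $D(f)$ for the expectation of $f$ under $D$.

**Lemma 3.** Let $D_1,\dots,D_s\le\mu$ be distributions, where $\mu$ has mass at most $C$. Suppose that functions $f_i$ with values in $[0,1]$ satisfy $D_i(f_i)\ge a>0$ and $D_j(f_i)\le\sigma$ for all $j<i$, where $\sigma\ge0$. Then
$$\varphi(a)\le\sigma+2/\sqrt s.$$

**Proof.** The case $s=1$ is immediate, so let $s\ge2$. Scale each $f_i$ down so that $D_i(f_i)=a$. On the support of $\mu$, let $u_i=D_i/\mu\in[0,1]$. With $\beta=1/\sqrt s$, define
$$R_0=1,\qquad R_i=(1-\beta)R_{i-1}+\beta u_i\in(0,1].$$
Pointwise,
$$
\ln\frac{R_i}{R_{i-1}}\ge1-\frac{R_{i-1}}{R_i}=\frac\beta{1-\beta}\Big(\frac{u_i}{R_i}-1\Big).
$$
The left sides sum to $\ln R_s\le0$, so $\sum_iu_i/R_i\le s$. Integrating against $\mu$ gives $\sum_iD_i(1/R_i)\le sC$. Also, $R_i\le1$ implies $D_i((1-f_i)/R_i)\ge1-a$. Subtracting,
$$
\sum_iD_i(f_i/R_i)\le s(C-1+a). \tag{5}
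$$

For $j<i$, we have $D_i(f_iu_j)=D_j(f_iu_i)\le\sigma$. Expanding the recursion for $R_i$ gives $D_i(f_iR_i)\le(1-\beta)^i+\beta+\sigma$. Hence
$$
\sum_iD_i(f_iR_i)\le\frac1\beta+s\beta+s\sigma=s\sigma+2\sqrt s. \tag{6}
$$
By the Cauchy–Schwarz inequality, $(sa)^2$ is at most the product of the left sides of (5) and (6). This proves the lemma. ∎

For the theorem, reset $\delta=\kappa/8$. By Appendix A.2, with probability at least $19/20$, summaries of size $O(p/\delta^2)$ satisfy $|\hat L_t(h)-L_t(h)|\le\delta$ for all $h\in\mathcal H$ and all $t$. Assume this event.

At time $t$, let
$$\mathcal F_t=\{h\in\mathcal H:\hat L_j(h)\le\tau+\delta\text{ for every stored }j<t\}.$$
The learner returns a minimizer $h_t$ of $\hat L_t$ over $\mathcal F_t$. It stores the summary of task $t$ exactly when some $h\in\mathcal F_t$ has $\hat L_t(h)>e-\delta$.

The set $\mathcal F_t$ contains the feasible set of $(P_t)$, so $L_t(h_t)\le P_t+2\delta\le\tau+2\delta$. For stored $k<t$, we also have $L_k(h_t)\le\tau+2\delta$. Both bounds are at most $\varphi(e)\le e$. For discarded $k<t$, the inclusion $\mathcal F_t\subseteq\mathcal F_k$ gives $L_k(h_t)\le e$.

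It remains to count the stored tasks. Apply Lemma 3 to the first $s$ of them, taking $f_i$ to be the loss of the model that caused the $i$th to be stored. The hypotheses hold with $a=e-2\delta$ and $\sigma=\tau+2\delta$. Since $0\le\varphi'\le1$,
$$2/\sqrt s\ge\varphi(a)-\sigma\ge\kappa-4\delta=\kappa/2.$$
At most $16/\kappa^2$ summaries are stored, for a total of $O(p/\kappa^4)$ examples. Outside the assumed event, the learner halts if it would exceed this budget or if $\mathcal F_t$ is empty. ∎

### A.7 Tools for the Lower Bounds

The first tool is a list version of the standard indexing bound (see Kremer et al., 1999).

**Lemma 4.** Let $j_1,\dots,j_s$ be independent and uniform on $\{1,\dots,r\}$. Let $W$ consist of an $S$-bit state and a random string independent of these indices. Suppose that, for each $k$, a list determined by $W$ has size at most $\theta r$ and contains $j_k$ with probability at least $2/3$. Then $S\ge s/3$ if $\theta=1/3$, and $S\ge s/13$ if $\theta=1/2$.

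**Proof.** Independence gives $\sum_kI(j_k;W)\le I(j_1,\dots,j_s;W)\le S$. The event that the $k$th list contains $j_k$ has probability at least $2/3$ under the joint law of $(j_k,W)$. Under the product of the marginals, it has probability at most $\theta$. By data processing, $I(j_k;W)$ is at least the binary relative entropy $\mathrm{kl}(2/3\,\|\,\theta)$. In bits, this equals $1/3$ for $\theta=1/3$ and exceeds $1/13$ for $\theta=1/2$. ∎

All three lower bounds use the following domain. Let $q\ge2$ be a power of two, and label the elements of the field $\mathbb F_q$ by $0,\dots,q-1$. Given $s$ and $E$, let $U$ be the smallest vector space over $\mathbb F_q$ with $|U|>(sq)^E$. Then $\log|U|=O(E\log(sq))$.

Choose linear forms $\ell_1,\dots,\ell_s$ on $U$ greedily, each outside the span of any $E$ or fewer earlier forms. This is possible because at most $(sq)^E$ forms are excluded at each step. For uniform $x\in U$, any $E+1$ of the values $\ell_k(x)$ are independent and uniform.

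Set $\mathcal X=U\cup\{o\}$ and $\mathcal Y=\{0,1\}$. Every model will predict $0$ at $o$. For a parameter $a\in(0,1]$, a nonempty set $A\subseteq U$ and a label $y$, define the task $D[A,y]$ as follows. It spreads mass $a$ uniformly over $A\times\{y\}$ and puts mass $1-a$ on $(o,0)$.

### A.8 Proof of Theorem 1(b)

Let
$$r=\lfloor\gamma^\star/(2\tau)\rfloor\ge8,\qquad a=r\tau\in[\gamma^\star/4,\ \gamma^\star/2].$$
In particular, $e<a/4$. Choose $q$ with $r^2\le q<2r^2$, and use the domain above with $s=T-1$ and $E=1$. Put
$$A_{k,j}=\{x\in U:\ell_k(x)=j\},\qquad B_k=A_{k,1}\cup\dots\cup A_{k,r}.$$
The class consists of the indicators $h_{k,j}$ of $B_k\setminus A_{k,j}$, for $k\le s$ and $1\le j\le r$. Thus $p,b=O(\log(T/\tau))$.

Draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,r\}$. For $i\le s$, task $i$ is $D[A_{i,j_i},0]$. For any fixed $k\le s$, complete the sequence with the task $D[B_k,1]$.

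**Feasibility.** The model $h_{k,j_k}$ has risk $0$ on task $k$ and risk $a/r=\tau$ on the last task. By pairwise independence, its risk on each other task is $a(r-1)/q\le\tau$.

**Overlap.** All the tasks are dominated by one measure. It has mass $aq$ spread uniformly on $U\times\{0\}$, mass $a$ spread uniformly on $B_k\times\{1\}$, and mass $1-a$ at $(o,0)$. If $\gamma^\star=(C\tau^2)^{1/3}$, its total mass is
$$1+aq<1+2r^3\tau\le1+C/4\le C.$$
If instead $\gamma^\star=\eta$, then $a\le\eta$, and a unit mass at $(o,0)$ satisfies Assumption 2.

**Decoding.** Let $W$ consist of the state after task $s$ and the learner's random string. For each $k$, the last task does not depend on the indices, so $W$ determines the final predictor. Let $v_j$ be the probability that this predictor outputs $1$ on a uniform point of $A_{k,j}$. Its risks on task $k$ and on the last task are, respectively,
$$av_{j_k}\qquad\text{and}\qquad\frac ar\sum_{j=1}^r(1-v_j).$$

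If the second risk is below $a/4$, let the $k$th list be $\{j:v_j<1/4\}$, which then has fewer than $r/3$ elements. Otherwise let the list be empty. Whenever the learner succeeds, both risks are below $a/4$, so the list contains $j_k$. Lemma 4 gives $S\ge(T-1)/3$. ∎

### A.9 Proof of Theorem 2(b)

Choose $a$ with $e<a<\min\{J,1\}$. Then $\varphi(a)<\tau$, so there is a dyadic rational $\alpha$ with
$$\frac a{C-1+a}\le\alpha\le\frac\tau a<1.$$
Let $q$ be its denominator, and let $s=\lfloor T/3\rfloor$. Take $2s$ pairwise independent forms as in Appendix A.7, indexed as $\ell_{k,j}$ with $k\le s$ and $j\in\{1,2\}$. Put
$$A_{k,j}=\{x\in U:\ell_{k,j}(x)\in\{0,\dots,\alpha q-1\}\}.$$

Let $\mathcal H$ consist of the indicators $h_{k,j}$ of these sets. The model $h_{k,j}$ has risk $a>e$ on $D[A_{k,j},0]$ and risk $a\alpha\le\tau$ on every other task of this form. These $2s$ tasks are dominated by a measure of mass $a/\alpha+1-a\le C$.

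Draw independent uniform $j_1,\dots,j_s\in\{1,2\}$, and present the tasks $D[A_{i,j_i},0]$ for $i\le s$. For any fixed $k$, fill the remaining $T-s\ge2s$ positions by cycling through all tasks $D[A_{i,j},0]$ with $i\ne k$. This continuation does not depend on the indices.

The model $h_{k,3-j_k}$ satisfies Assumption 1. Every other model has risk $a>e$ on some task in the sequence. A successful output therefore reveals $j_k$. Apply Lemma 4 to the state after task $s$, with $r=2$ and lists of size at most one. It gives $S\ge s/13$. ∎

### A.10 Proof of Proposition 1

Let $r=3E$ and $a=\min\{1,\sqrt{C\tau/(12E)}\}$, so that $\tau\le e<a/4$. Choose $q$ with $ar/\tau\le q<2ar/\tau$. Then $q>r$ and $aq\le C/2$.

Use the domain of Appendix A.7 with $s=T-1$ and the given $E$, and put $A_{k,j}=\{x\in U:\ell_k(x)=j\}$. For $k\le s$ and $1\le j\le r$, let $h_{k,j}$ be the indicator of
$$\big\{x\in U:\ell_k(x)\in\{0,1,\dots,r\}\setminus\{j\}\big\}.$$

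Present the tasks $D[A_{i,j_i},0]$ for $i\le s$, with independent uniform $j_i\in\{1,\dots,r\}$. For any fixed $k$, finish with $D[A_{k,0},1]$. The model $h_{k,j_k}$ has risk $0$ on task $k$ and on the last task, and risk $ar/q\le\tau$ on the others. As in Appendix A.8, the tasks are dominated by a measure of mass $1+aq\le C$.

Let $v_j$ be the probability that the final predictor outputs $1$ on a uniform point of $A_{k,j}$. Success implies $v_0>3/4$ and $v_{j_k}<1/4$. It thus places $j_k$ in the list
$$\Lambda_k=\{j\in\{1,\dots,r\}:v_0-v_j>1/2\},$$
which is determined by the state after task $s$ and the random string. We claim that $|\Lambda_k|\le E=r/3$.

First suppose that the predictor is a function of $E$ models, none of which is $h_{k,j}$. Those with first index $k$ equal $1$ on both $A_{k,0}$ and $A_{k,j}$. By $(E+1)$-wise independence, the remaining models have the same joint distribution on these two cells. Hence $v_0=v_j$. So $j\in\Lambda_k$ only if $h_{k,j}$ is one of the $E$ models.

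Next suppose that $E=1$ and the predictor is a mixture. Every model other than $h_{k,j}$ has the same mean on the two cells. Hence $v_0-v_j$ equals the mixture weight of $h_{k,j}$, which exceeds $1/2$ for at most one $j$.

In both cases, Lemma 4 gives $S\ge(T-1)/3$. ∎
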